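# An Approximation Scheme for Labeling Problems with Distance-based Locally Dominating Functions in Any Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimization counterpart of the sum query problem. Each of $n$ points of a metric space receives one of a constant number of labels. A pair at distance $r$ earns a payoff that depends on its two labels and has absolute value at most $F(r)$, and the total payoff is to be maximized. Max-Cut with inverse-square weights is an example. The function $F$ is positive and non-increasing, may be unbounded near $0$, and satisfies $F(r)=O(\lambda^tF(\lambda r))$ for all $\lambda\ge1$ and a fixed $t>0$. Let $W$ be the sum of $F$ over all pairs. We give a deterministic algorithm with additive error $\epsilon W$, which for Max-Cut is a polynomial-time approximation scheme (PTAS). It makes no assumption on the dimension, density or spread of the points. Its running time is $n^{\tilde O(\epsilon^{-\kappa})}$ with $\kappa=\max\{2,t-1\}$, and a variant runs in time $2^{\tilde O(\epsilon^{-4(t+1)})}n^{O(1)}$. Under the randomized Exponential Time Hypothesis, $\kappa$ cannot be lowered for any $t$. Finally, unless P = NP, a positive non-increasing $F$ admits a PTAS for Max-Cut in all metric spaces if and only if $F(r)/F(2r)$ is bounded.

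**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Distance-based Function, Local Domination, Max-Cut, Constraint Satisfaction, Approximation Scheme

## 1 Introduction

This paper is about the following *labeling* problem. Let $P$ be a set of $n\ge2$ points with a metric $\rho$, and let $[k]$ be a fixed set of labels. Every unordered pair $\{u,v\}$ has a payoff table $\phi_{uv}:[k]^2\to\mathbb Q$, with $\phi_{uv}(a,b)=\phi_{vu}(b,a)$. We seek a labeling $x\in[k]^P$ that maximizes
$$\mathrm{val}(x)=\sum_{\{u,v\}}\phi_{uv}(x_u,x_v),$$
and write OPT for the maximum. The instance is *dominated* by a distance-based function $F$ if $|\phi_{uv}(a,b)|\le F(\rho(u,v))$ for all $u,v,a,b$. Its *total weight* is $W=\sum_{\{u,v\}}F(\rho(u,v))$.

Such problems arise whenever interactions fade with distance. Assigning $k$ channels to transmitters so as to avoid as much interference as possible is Max-$k$-Cut with weights $\rho(u,v)^{-t}$. Finding the ground state of a spin glass with power-law couplings is the case of two labels and signed payoffs. Clustering into $k$ groups so as to maximize agreement with signed, distance-weighted similarities is a third example.

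For functions that grow with distance, the problem is well understood. Fernandez de la Vega and Kenyon [14] gave a PTAS for Max-Cut with weights $\rho(u,v)$, and this was extended to constraint satisfaction and to positive powers of metrics [13]. These results rely on the fact that a small importance sample represents the whole instance.

Huang and Xu [18] observed that small samples fail for *locally dominating* functions, which are large at small distances. They showed that the sum $\sum_pF(\rho(p,q))$ can nevertheless be estimated quickly in high-dimensional Euclidean space, provided that $F$ has three properties:

1. $F$ is positive, and may be unbounded near $0$.
2. $F$ is non-increasing.
3. Multiplying the distance by a constant changes $F$ by at most a constant factor.

We ask whether the same properties allow such sums to be *optimized*. To measure Property 3, we say that $F$ has *decay exponent* $t>0$ with constant $L\ge1$ if it has Properties 1 and 2 and
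$$F(r)\le L\lambda^tF(\lambda r)\qquad\text{for all } r>0,\ \lambda\ge1. \tag{1}$$
Both $r^{-t}$ and $1/(1+r^t)$ satisfy (1) with $L=1$. Any function with the three properties has $F(r)\le\Delta F(2r)$ for some $\Delta\ge2$, and hence satisfies (1) with $t=\log_2\Delta$ and $L=\Delta$.

Local domination makes optimization difficult because the weight can sit anywhere. It may lie on a sparse graph of close pairs, on a dense graph of distant pairs, or on different scales in different regions. It may also lie on all scales at once: on the $\sqrt n\times\sqrt n$ grid with inverse-square weights, each of $\Theta(\log n)$ dyadic scales carries about the same weight. In addition, a general metric has no grid that could be shifted and cut.

**Our Result:** Fix $k$, $t$ and $L$, and put $\kappa=\max\{2,t-1\}$. The notation $O(\cdot)$ hides constants depending on them, and $\tilde O(\cdot)$ also hides powers of $\log(1/\epsilon)$.

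- For instances dominated by a function of decay exponent $t$, in any metric, a labeling of value at least $\mathrm{OPT}-\epsilon W$ can be found deterministically in time $n^{\tilde O(\epsilon^{-\kappa})}$ (Theorem 8). It can also be found in time $2^{\tilde O(\epsilon^{-4(t+1)})}n^{O(1)}$ (Theorem 9).
- Under the randomized Exponential Time Hypothesis (ETH), the exponent $\kappa$ is optimal for every $t>0$, already for Max-Cut with weights $\rho(u,v)^{-t}$ (Theorem 10).
- Unless P = NP, a function with Properties 1 and 2 admits a PTAS for Max-Cut in all metrics exactly when it has Property 3 (Theorem 11).

The additive guarantee is a relative one whenever $\mathrm{OPT}=\Omega(W)$. This holds for Max-$k$-Cut with weights $F(\rho(u,v))$. It also holds for any system of binary constraints with these weights in which each constraint is satisfiable on its own.

For $t\le3$, which includes the inverse-square law, the exponent is $2$, as it is for dense graphs [22]. The lower bounds use general metrics, and we do not claim them for Euclidean space. We also do not claim that the exponent $4(t+1)$ is optimal.

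**Our Technique:** The algorithm has two steps. The first builds a hierarchy of clusters whose boundaries contain few points and few pairs. Growth of the metric is no obstacle here. Where balls grow much faster than $F$ decays, the short pairs weigh little compared with the long ones and can be discarded.

The second step summarizes the interaction between the children of each cluster by a few linear statistics. One linear program chooses guesses for these statistics along all root-to-leaf paths, and is rounded independently in the children of each cluster.

**Related Work:** Evaluating sums of polynomially decaying functions has become much faster since [18]; see [5, 9]. The corresponding weighted graphs can also be sparsified [2]. These results estimate the value of a given sum or cut and do not find a good one.

Approximation schemes for labeling problems are known for dense instances [4, 15, 22], for core-dense instances [13], and for sparse instances that can be cut into small pieces [6]. Romero, Wrochna and Živný [24] give a common framework for dense and sparse classes. Closest in spirit is the recent PTAS of DeHaan and Lee [10] for interval graphs and graphs of bounded rank-width, the latter being graphs with a hierarchy of low-rank cuts. We are not aware of an earlier PTAS for inverse-power weights in general metrics, or in Euclidean spaces of unbounded dimension.

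Several of our tools are standard. We use eigenspace enumeration [3, 20], the random partition of [8] with the analysis of [12], top-down rounding on a tree [16], and an energy argument of the kind used for weak regularity [15]. The subdivision in Section 5 follows the usual pattern of lower bounds for approximation schemes [21].

## 2 Approximation Scheme by Partitioning and Guessing

We first describe the two ingredients, and then the algorithm and its analysis. Throughout, $0<\epsilon\le1/2$ and $h=\log_2(1/\epsilon)$. Running times omit a factor polynomial in the bit length of the input. Eigenvectors and roots are treated as exact, since computing them to polynomially many bits adds only a negligible error.

### 2.1 Starting Point: Guessing a Few Linear Statistics

A *fractional labeling* of a set $U$ is a nonnegative vector $z\in\mathbb R^{U\times[k]}$ with $\sum_az_{u,a}=1$ for every $u$. It satisfies $\|z\|^2\le|U|$. We identify ordinary labelings with the fractional labelings that have entries $0$ and $1$. A sum of pairwise payoffs is then a quadratic form, which can be predicted from a few linear statistics.

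Let $A$ be a symmetric matrix indexed by $U\times[k]$. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For an integer $s\ge1$ and fractional labelings $z,\hat z$, define
$$\mathrm{dist}(z,\hat z)=\max_{j\le s}|\langle f_j,z-\hat z\rangle|,\qquad
\mathrm{pen}(z,\hat z)=2\|A\|_F\Big(\frac{|U|}{\sqrt s}+\sqrt{|U|}\,\mathrm{dist}(z,\hat z)\Big).$$
If $A$ has fewer than $s$ rows, the maximum is over all its eigenvectors. The *estimate* with *reference* $\hat z$ is the function $g(z)=\hat z^TA\hat z-\mathrm{pen}(z,\hat z)$. It is a minimum of affine functions of $z$.

▶ **Lemma 1.** *We have $z^TAz-2\,\mathrm{pen}(z,\hat z)\le g(z)\le z^TAz$. Moreover, in time $(3s)^s\,\mathrm{poly}(|U|)$ one can compute a set of at most $(3s)^s$ references such that every $z$ has a reference with $\mathrm{pen}(z,\hat z)\le4\|A\|_F|U|/\sqrt s$.*

**Proof.** Write
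$$z^TAz-\hat z^TA\hat z=\sum_j\lambda_j\langle f_j,z-\hat z\rangle\langle f_j,z+\hat z\rangle .$$
By Cauchy–Schwarz, the terms with $j\le s$ contribute at most $\mathrm{dist}(z,\hat z)\|A\|_F\cdot2\sqrt{|U|}$ in absolute value. For $j>s$ we have $|\lambda_j|\le\|A\|_F/\sqrt s$. Also $\|z-\hat z\|\,\|z+\hat z\|\le\|z\|^2+\|\hat z\|^2\le2|U|$. The whole sum is therefore at most $\mathrm{pen}(z,\hat z)$ in absolute value, which gives the first claim.

Each statistic $\langle f_j,z\rangle$ lies in $[-\sqrt{|U|},\sqrt{|U|}]$. Divide this range into at most $3s$ intervals of length at most $\sqrt{|U|/s}$. For each resulting box, use linear programming to find a fractional labeling whose statistics lie in the box, if one exists. These labelings are the references. ◀

Lemma 1 is useful only when $\|A\|_F|U|$ is not much larger than the total weight, which fails badly under local domination. We will apply it to many small matrices instead. As a preparation, we replace $F$ by a pure power.

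▶ **Lemma 2.** *Suppose that the instance is dominated by a function of decay exponent $t$ with constant $L$, and is scaled so that the largest absolute payoff is $1$. From the payoff tables alone, one can compute a metric $\sigma$ on $P$ whose nonzero distances lie in $[1,n^{2/t}]$, such that*
$$|\phi_{uv}|\le\sigma(u,v)^{-t}\qquad\text{and}\qquad\sum_{\{u,v\}}\sigma(u,v)^{-t}\le2LW .$$

**Proof.** Give the pair $\{u,v\}$ the length $\max\{\max_{a,b}|\phi_{uv}(a,b)|,\,n^{-2}\}^{-1/t}$, and let $\sigma$ be the shortest-path metric. Only the last inequality needs an argument.

The function $G=\max\{F,n^{-2}\}$ is non-increasing and satisfies (1). A pair at $\rho$-distance $r'$ has length at least $G(r')^{-1/t}$. Consider a path from $u$ to $v$ whose steps have $\rho$-distances $r_1,r_2,\dots$, and put $r=\rho(u,v)$. By monotonicity and (1), step $j$ has length at least $(LG(r))^{-1/t}\min\{1,r_j/r\}$. Since $\sum_jr_j\ge r$, the path has length at least $(LG(r))^{-1/t}$.

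Hence $\sigma(u,v)^{-t}\le LG(\rho(u,v))$. Summing over pairs gives at most $L(W+1/2)$, and $W\ge1$ by the scaling. ◀

Until Section 5, distances and balls refer to $\sigma$. The *weight* of a pair is $w_{uv}=\sigma(u,v)^{-t}$, and $W$ now denotes $\sum w_{uv}$. It suffices to achieve error $O(\epsilon W)$, because $\epsilon$ can be rescaled by a constant.

### 2.2 Separating Close Pairs: Partitions with Thin Boundaries

A *cluster* is a set $C\subseteq P$ together with a *scale* $R$ that bounds its diameter. We split it into children of scale $R/2$ and handle at $C$ the pairs that this split separates.

Consider separated pairs of length about $R/\ell$. Such a pair is up to about $\ell^t$ times heavier than a pair of length $R$, which multiplies the number $s$ of statistics needed in Lemma 1 by $\ell^t$. On the other hand, only about a $1/\ell$ fraction of these pairs should be separated, and only a $1/\ell$ fraction of the points should be involved. The first fact saves a factor $\ell$ in $s$, and the second saves $\ell^2$. So we expect $s\approx\epsilon^{-2}\ell^{t-3}$. Separated pairs with $\ell\gg1/\epsilon$ can be ignored, and the maximum over the remaining $\ell$ is about $\epsilon^{-\kappa}$.

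No partition achieves these fractions in a general metric. They can be achieved if we exempt the points whose neighborhoods are very small.

▶ **Definition 3.** Let $C$ be a cluster of scale $R$ with $m\ge2$ points. For $i\ge0$ put
$$r_i=2^{-i}R,\qquad \eta_i=\epsilon\,2^{-(t+1)i},\qquad q_i=64(i+1)^2\,2^{-i}\ln(1/\eta_i).$$
A pair in $C$ has *class* $i$ if its distance lies in $(r_{i+1},r_i]$. Let $N_i(C)$ be the number of such pairs. A point $u\in C$ is *$i$-heavy* if at least $\eta_im$ points of $C$ are within distance $r_i$ of $u$.

Given a partition of $C$, let $E_i(C)$ be the set of separated class-$i$ pairs with both ends $i$-heavy, and let $U_i(C)$ be the set of their ends. The partition is *thin* if its parts have diameter at most $R/2$ and, for every $i$,
$$|E_i(C)|\le q_iN_i(C)\qquad\text{and}\qquad|U_i(C)|\le q_im .$$

The next lemma is proved in Section 3.

▶ **Lemma 4.** *Every cluster with at least two points has a thin partition, and one can be found deterministically in polynomial time.*

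Start with $P$ at scale $n^{2/t}$ and apply Lemma 4 recursively, halving the scale each time, until only singletons remain. A cluster may have just one child. Distinct points are at distance at least $1$, so the resulting hierarchy has depth $H=O(\log n)$. Sums over $C$ below range over its non-singleton clusters.

Each pair is separated at exactly one cluster. Since $q_i=O(2^{-i}(i+h)^3)$, we can choose $I$ with
$$\sum_{i>I}q_i\le\epsilon,\qquad 2^I=O(h^3/\epsilon).$$
In particular $I=O(h)$. A pair is *kept at $C$* if it belongs to $E_i(C)$ for some $i\le I$. Pairs that are not kept at any cluster are *discarded*.

Let $A_{C,i}$ be the symmetric matrix indexed by $U_i(C)\times[k]$ whose $((u,a),(v,b))$ entry is $\phi_{uv}(a,b)/2$ if $\{u,v\}\in E_i(C)$, and $0$ otherwise. Define
$$Q_C(z)=\sum_{i\le I}z^TA_{C,i}z,\qquad Q=\sum_CQ_C,$$
where $z$ is restricted to the appropriate indices. For a labeling $x$, $Q(x)$ is the total payoff of the kept pairs. Note that $Q_C$ only couples points in *different* children of $C$.

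### 2.3 Algorithm for Labeling

We organize the guesses in a *guess tree*. Its levels alternate between *states* and *choices*, and every node belongs to a cluster.

- The root is a state of $P$.
- A state of a singleton $\{v\}$ has $k$ choices, one for each label of $v$.
- A state of a larger cluster $C$ has one or more choices, called *guesses*. A guess $o$ carries a function $g_o$, given as a sum of minima of affine functions, such that $g_o\le Q_C$ on all fractional labelings of $C$. Below $o$ there is one new state for each child of $C$.

A *strategy* starts at the root, makes one choice at every state it reaches, and continues to all states below that choice. It produces a labeling $x$. Its *certified value* is the sum of $g_o(x)$ over the guesses it makes. Lemma 7 will show how to find a labeling that is at least as good as every certified value.

**Algorithm 1** Label$(\phi,\epsilon)$

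**Input:** Payoff tables $\phi_{uv}$ and an error parameter $\epsilon$.
**Output:** A labeling of value at least $\mathrm{OPT}-O(\epsilon W)$.

1. If all payoffs are zero, return any labeling. Otherwise compute $\sigma$ by Lemma 2.
2. Build the hierarchy of thin partitions and the matrices $A_{C,i}$ for $i\le I$.
3. Set $s_i=\lceil (I+1)^2\epsilon^{-2}q_i^3\,2^{ti}\rceil$. For each nonzero $A_{C,i}$, compute the references of Lemma 1 with $s=s_i$.
4. Build the guess tree in which a guess at $C$ picks one reference for each nonzero $A_{C,i}$. Its function $g_o$ is the sum of the corresponding estimates.
5. Return the labeling given by Lemma 7.

### 2.4 Algorithm Analysis

Errors at a cluster $C$ of scale $R_C$ will be charged partly to its *budget* $\beta_C=|C|^2R_C^{-t}$.

▶ **Lemma 5.** *We have $\sum_C\beta_C=O(W)$. For each fixed $i$, we have $\sum_CN_i(C)(2^{-i}R_C)^{-t}\le W$.*

**Proof.** We have $\beta_C\le4\binom{|C|}{2}R_C^{-t}$. The clusters that contain a pair $\{u,v\}$ have scales at least $\sigma(u,v)$, and consecutive scales differ by a factor $2$. So the pair contributes at most $4w_{uv}/(1-2^{-t})$ to the first sum.

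The pair has class $i$ in at most one of these clusters, and there $(2^{-i}R_C)^{-t}\le w_{uv}$. This gives the second bound. ◀

▶ **Lemma 6.** *The discarded pairs have total weight $O(\epsilon W)$. For each $i\le I$,*
$$\sum_C\|A_{C,i}\|_F\,|U_i(C)|=O\big(q_i^{3/2}2^{ti/2}\,W\big).$$

**Proof.** Fix a cluster $C$ with $m$ points and scale $R$. A class-$i$ pair has weight at most $2^tr_i^{-t}=2^{t(i+1)}R^{-t}$.

At most $\eta_im^2$ class-$i$ pairs have an end that is not $i$-heavy. Their weight is at most $2^t\epsilon\,2^{-i}\beta_C$. Summing over $i$ and $C$ gives $O(\epsilon W)$ by Lemma 5.

Every other discarded pair lies in some $E_i(C)$ with $i>I$. This set has weight at most $2^tq_iN_i(C)r_i^{-t}$. By Lemma 5 and the choice of $I$, the total is at most $2^tW\sum_{i>I}q_i\le2^t\epsilon W$.

For the second claim, thinness gives $\|A_{C,i}\|_F=O\big(\sqrt{q_iN_i(C)}\;r_i^{-t}\big)$ and $|U_i(C)|\le q_im$. Since $m^2r_i^{-t}=2^{ti}\beta_C$,
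$$\|A_{C,i}\|_F\,|U_i(C)|=O\Big(q_i^{3/2}2^{ti/2}\sqrt{N_i(C)r_i^{-t}}\,\sqrt{\beta_C}\Big).$$
Now sum over $C$ and apply Cauchy–Schwarz and Lemma 5. ◀

The next lemma uses only the fact that each $Q_C$ is a sum of payoffs of pairs separated at $C$.

▶ **Lemma 7.** *Given a guess tree, one can deterministically find, in time polynomial in its description, a labeling $x$ such that $Q(x)$ is at least the certified value of every strategy.*

**Proof.** Introduce a variable $y_o\ge0$ for each choice $o$. Require that the variables of the choices at the root sum to $1$. For each guess $o$ and each state directly below it, require that the variables of the choices at that state sum to $y_o$.

For a guess $o$ at $C$ and a point $v\in C$, let $Z_o(v,a)$ be the sum of $y_{o'}$ over all choices $o'$ below $o$ that give $v$ the label $a$. The constraints imply $\sum_aZ_o(v,a)=y_o$. Hence $Z_o/y_o$ is a fractional labeling of $C$ when $y_o>0$. We maximize
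$$\sum_{\text{guesses }o}y_o\,g_o(Z_o/y_o), \tag{2}$$
where a term is $0$ if $y_o=0$. Each term is a sum of minima of linear functions of $(y_o,Z_o)$, so this is a linear program. A strategy gives a $0/1$ solution whose objective value equals its certified value.

Take an optimal solution. Let every state independently select one of its choices, with probability proportional to $y$ (arbitrarily if all these variables vanish). This defines a random strategy and a random labeling $x$.

A guess $o$ at $C$ is made with probability $y_o$. Conditioned on this event, $x$ has mean $Z_o/y_o$ on $C$, and its restrictions to the children of $C$ are independent. Since $Q_C$ only couples different children,
$$\mathbb E[Q_C(x)\mid o]=Q_C(Z_o/y_o)\ge g_o(Z_o/y_o).$$
Thus $\mathbb E\,Q(x)$ is at least (2).

The same computation evaluates $\mathbb E\,Q(x)$ exactly for any independent distributions at the states. We can therefore fix the selections one state at a time without decreasing the expectation. ◀

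We can now prove the main theorem.

▶ **Theorem 8.** *Fix $k$, $t>0$ and $L$, and let $\kappa=\max\{2,t-1\}$. Suppose that a labeling instance on $n$ points of any metric space is dominated by a function of decay exponent $t$ with constant $L$, and has total weight $W$. Then a labeling of value at least $\mathrm{OPT}-\epsilon W$ can be found deterministically in time $n^{\tilde O(\epsilon^{-\kappa})}$. The algorithm reads only the payoff tables.*

**Proof.** Let $x^*$ be an optimal labeling. Consider the strategy that labels the points according to $x^*$ and, for every matrix, picks the reference that Lemma 1 provides for $x^*$. By Lemmas 1 and 6 and the definition of $s_i$, its certified value is at least
$$Q(x^*)-8\sum_{i\le I}\sum_C\frac{\|A_{C,i}\|_F|U_i(C)|}{\sqrt{s_i}}\;\ge\; Q(x^*)-O(\epsilon W).$$
By Lemma 7, the output $x$ has $Q(x)\ge Q(x^*)-O(\epsilon W)$. By Lemma 6, $Q$ and val differ by $O(\epsilon W)$ on every labeling. Hence $\mathrm{val}(x)\ge\mathrm{OPT}-O(\epsilon W)$.

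For the running time, note that $q_i^3\,2^{ti}=O(h^9\,2^{(t-3)i})$ when $i\le I$. Using $2^I=O(h^3/\epsilon)$, we get
$$\sum_{i\le I}s_i=\tilde O\big(\epsilon^{-2}\max\{1,2^{(t-3)I}\}\big)=\tilde O(\epsilon^{-\kappa}).$$
A state of a non-singleton cluster has at most $\prod_i(3s_i)^{s_i}=2^{\tilde O(\epsilon^{-\kappa})}$ guesses, and the hierarchy has depth $O(\log n)$. So the guess tree has size $n^{\tilde O(\epsilon^{-\kappa})}$. ◀

## 3 Thin Partitions using Ball Carving

This section proves Lemma 4. Let $C$ have $m$ points and scale $R$. Only classes $i\le\log_2R$ can be nonempty, so we consider only these.

Choose $\theta$ uniformly from $[R/8,R/4]$ and, independently, a uniformly random order of $C$. Assign each point to the first point in the order within distance $\theta$ of it, as in [8]. Points with the same assignment form a part, so every part has diameter at most $R/2$.

Fix $u\in C$ and $i$. Let $c$ be the first point in the order with $\sigma(u,c)\le\theta+r_i$. Call $u$ *$i$-exposed* if $\sigma(u,c)>\theta-r_i$. If $u$ is not $i$-exposed, then every point of $C$ within $r_i$ of $u$ is assigned to $c$. Consequently $U_i(C)$ is contained in the set $V_i$ of points that are both $i$-heavy and $i$-exposed.

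We claim that an $i$-heavy point $u$ is $i$-exposed with probability at most
$$p_i=16\cdot2^{-i}\ln(1/\eta_i).$$
For $i\le3$ this holds because $p_i\ge1$. For $i\ge4$, list $C$ as $c_1,\dots,c_m$ by increasing distance from $u$, and let $b\ge\eta_im$ be the number of points within $r_i$ of $u$.

Suppose that $u$ is $i$-exposed with $c=c_j$. Then $j>b$, since $r_i\le\theta-r_i$. Moreover, $\theta$ is within $r_i$ of $\sigma(u,c_j)$, which has probability at most $16r_i/R$. Finally, $c_j$ precedes $c_1,\dots,c_{j-1}$ in the random order, an independent event of probability $1/j$. Summing over $j>b$ gives at most $16\cdot2^{-i}\ln(m/b)\le p_i$, as claimed.

Let $d_i(u)$ be the number of class-$i$ pairs that contain $u$. Give $u$ the mass
$$\mu_i(u)=\frac1m+\frac{d_i(u)}{2N_i(C)},$$
omitting the second term if $N_i(C)=0$. The total mass is at most $2$, so $\mathbb E\,\mu_i(V_i)\le2p_i$. Therefore
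$$\Psi=\sum_i\frac{\mu_i(V_i)}{(i+1)^2p_i}$$
has expectation less than $4$.

Any outcome with $\Psi\le4$ satisfies $\mu_i(V_i)\le4(i+1)^2p_i=q_i$ for all $i$. This gives $|U_i(C)|\le q_im$ and $|E_i(C)|\le\frac12\sum_{u\in V_i}d_i(u)\le q_iN_i(C)$. So the partition is thin.

It remains to find such an outcome deterministically. The exposure events depend on $\theta$ only through its position among the polynomially many numbers $\sigma(u,v)\pm r_i$, so we can try every position.

Given $\theta$ and a prefix of the order, the probability that $u$ is $i$-exposed is easy to compute. If the prefix contains a point within $\theta+r_i$ of $u$, the event is already decided. Otherwise its probability is the fraction, among the points within $\theta+r_i$ of $u$, of those farther than $\theta-r_i$. We choose the $\theta$ that minimizes the conditional expectation of $\Psi$, and then extend the order one point at a time without increasing it. This proves Lemma 4. ◀

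## 4 Removing $\epsilon$ from the Exponent of $n$

Algorithm 1 makes a fresh guess at each of $\Theta(\log n)$ levels. We now pass a single reference down the hierarchy and correct it only when necessary. Every correction brings the reference closer to the optimal labeling, so few corrections are needed on a typical path.

▶ **Theorem 9.** *Under the assumptions of Theorem 8, a labeling of value at least $\mathrm{OPT}-\epsilon W$ can be found deterministically in time $2^{\tilde O(\epsilon^{-4(t+1)})}n^{O(1)}$. The exponent of $n$ does not depend on $\epsilon$.*

**Proof.** Use the same hierarchy and the same kept pairs. Put $D=2^{t(I+1)}$, so that a pair kept at $C$ has weight at most $DR_C^{-t}$. Set
$$\delta=\epsilon/D,\qquad M=\lceil\delta^{-1}\rceil,\qquad s=\lceil\delta^{-2}\rceil,\qquad T=\lceil\delta^{-3}\rceil .$$

*Epochs.* For a non-singleton cluster $C$, let $\pi(C)$ be the sum of $|C'|R_{C'}^{-t}$ over $C$ and all its ancestors $C'$. The *epoch* of $C$ is $e(C)=\lfloor\log_2\pi(C)\rfloor$. Epochs do not decrease along a root-to-leaf path. For a point $v$, let $e(v)$ be the epoch of the parent of $\{v\}$. For every $v$ and every integer $j$,
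$$\sum_{C\ni v,\ e(C)=j}|C|R_C^{-t}<2^{j+1}. \tag{3}$$
By Lemma 5 we also have
$$\sum_v2^{e(v)}\le\sum_C\beta_C=O(W). \tag{4}$$

*Splitting the instance.* Divide the integers into intervals of length $M$, using a random offset. Delete a pair $\{u,v\}$ kept at $C$ unless $e(C)$, $e(u)$ and $e(v)$ lie in the same interval. By (3) and (4), the expected deleted weight is at most
$$\sum_v\sum_{j\le e(v)}D\,2^{j+1}\,\frac{e(v)-j}{M}=O(DW/M)=O(\epsilon W).$$
Choose the best offset. The remaining pairs of different intervals involve disjoint sets of points. We solve one problem for each interval, and label $v$ according to the solution for the interval that contains $e(v)$.

*The guess tree of an interval.* A cluster whose epoch is outside the interval has $Q_C=0$ and one guess, with $g_o=0$. For a cluster $C$ inside the interval, with $m$ points, let $A_C$ be the matrix of its remaining pairs, indexed by all of $C\times[k]$. Now $Q_C(z)=z^TA_Cz$. We have $\|A_C\|_F\le kmDR_C^{-t}$, so the penalty of Lemma 1 with $U=C$ satisfies
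$$\mathrm{pen}(z,\hat z)\le2kD\beta_C\big(\delta+\mathrm{dist}(z,\hat z)/\sqrt m\big). \tag{5}$$
This is always $O(D\beta_C)$, and it is $O(\epsilon\beta_C)$ when $\mathrm{dist}(z,\hat z)\le\delta\sqrt m$.

Every state holds a reference $\hat z$. The root holds the uniform fractional labeling, and other states inherit their reference by restriction. A *correction* at $C$ adds $\pm\delta\sqrt m\,f_j$ to $\hat z$, where $f_j$ is one of the first $s$ eigenvectors of $A_C$. It then takes the Euclidean projection onto the set of fractional labelings of $C$.

A guess at $C$ is a possibly empty sequence of corrections, subject to a limit of $T$ corrections per epoch along each root-to-leaf path. Its function $g_o$ is the estimate with the corrected reference, and this reference is passed to the children.

A path contains at most $MT$ corrections, each described by a depth, an index and a sign. So each cluster has at most $(2sH+1)^{MT}$ guesses in the whole tree. We have $H^{MT}\le(MT)!\,e^H$, where $e^H=n^{O(1)}$ and $MT=\tilde O(\epsilon^{-4(t+1)})$. Lemma 7 therefore runs within the claimed time.

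*A good strategy.* Label the points according to an optimal labeling $x^*$. At each cluster in the interval, as long as $\mathrm{dist}(x^*,\hat z)>\delta\sqrt m$ and the limit allows it, make a correction along an eigenvector that attains the maximum. Choose the sign that moves $\hat z$ toward $x^*$.

Such a correction decreases $\|x^*-\hat z\|^2$ on $C$ by at least $2\delta^2m-\delta^2m=\delta^2m$, because projection does not increase this distance. Call $C$ *saturated* if the limit of its epoch has been reached when we leave $C$. By (5) and Lemma 1, the strategy loses $O(\epsilon\beta_C)$ at an unsaturated cluster and $O(D\beta_C)$ at a saturated one.

Let $C_0$ be a topmost cluster of epoch $j$. Consider the clusters $C$ of epoch $j$ in its subtree, and let $c(C)$ be the number of corrections made at $C$. On entering $C_0$ we have $\|x^*-\hat z\|^2\le2|C_0|$. Hence
$$\sum_Cc(C)\,|C|\le2|C_0|/\delta^2 .$$
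A point of a saturated cluster contributes $T$ to the left side. So at most $2\delta|C_0|$ points lie in these saturated clusters. By (3), the budgets of these clusters sum to at most $2\delta|C_0|\,2^{j+1}$.

Over all $C_0$ and all intervals, $\sum_{C_0}|C_0|2^{e(C_0)}\le2\sum_v2^{e(v)}=O(W)$. The saturated clusters thus lose $O(D\delta W)=O(\epsilon W)$ in total. The unsaturated ones lose $O(\epsilon W)$ by Lemma 5. Adding the weight of the discarded and deleted pairs completes the proof. ◀

## 5 Lower Bounds for Max-Cut

For a function $F$, let *$F$-Max-Cut* be Max-Cut on complete graphs with weights $F(\rho(u,v))$, where $\rho$ is an arbitrary metric. To make the input finite, the weights are scaled so that the largest is $1$, and are rounded down to multiples of $n^{-3}$. Rounding changes the weight of a cut by less than $1/n$.

We use the following standard consequence of the sparsification lemma [19], the quasi-linear PCP theorem [11], and the linear-size reductions to Max-Cut of degree three [1, 23].

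> There is a constant $\gamma>0$ such that, under randomized ETH and for every $\eta>0$, no randomized algorithm running in time $2^{O(N^{1-\eta})}$ estimates the maximum cut of $N$-vertex graphs of maximum degree $3$ within additive error $\gamma N$.

▶ **Theorem 10.** *Assume randomized ETH. Fix $t>0$ and $0<\eta<1$, and let $F(r)=r^{-t}$ and $\kappa=\max\{2,t-1\}$. No randomized algorithm, given $\epsilon$ and an instance of $F$-Max-Cut, finds a $(1-\epsilon)$-approximate cut in time $n^{O(\epsilon^{-\kappa+\eta})}$.*

**Proof.** Let $G$ be a graph of maximum degree $3$ with $N$ vertices, edge set $E$, and maximum cut $c^*$. We build an instance with $n=N^{O(1)}$ points and choose $\epsilon=\Theta(N^{-1/\kappa})$ so that a $(1-\epsilon)$-approximate cut determines $c^*$ within $\gamma N$. The assumed algorithm would then run in time $2^{O(N^{1-\eta/\kappa}\log N)}$, a contradiction.

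Both constructions use two copies of each variable, a device also used for the NP-hardness of metric Max-Cut [14].

*Case $t>3$.* Let $\ell$ be the least odd integer with $\ell\ge N^{1/(t-1)}$. Replace every edge of $G$ by a path of length $\ell$. The new graph $G'$ has $O(N\ell)$ vertices and maximum cut $c^*+(\ell-1)|E|$.

Let $\rho_0$ be the shortest-path metric of $G'$, truncated at $\ell$. For each $j<\ell$, at most four vertices are at distance $j$ from a given vertex $u$. Hence
$$\sum_{v\ne u}\rho_0(u,v)^{-t}\le4\sum_{j\ge1}j^{-t}+O(N\ell)\,\ell^{-t}=O(1).$$

Create two *twins* $v^0,v^1$ at distance $1$ for every vertex $v$ of $G'$. For $u\ne v$, let
$$\rho(u^a,v^b)=\begin{cases}K\rho_0(u,v)+2&\text{if } uv \text{ is an edge of } G' \text{ and } a\ne b,\\ K\rho_0(u,v)+1&\text{otherwise.}\end{cases}$$
This is a metric for $K\ge1$. For a large enough constant $K$, the weights from a point to all points other than its twin sum to less than $1$. Thus $W=O(N\ell)$. Also, a maximum cut separates all twins, since otherwise moving one twin would improve it.

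Consider a cut that separates all twins, and place $v$ on the side of $v^0$. Non-adjacent vertices $u,v$ contribute the same amount to every such cut. Adjacent vertices contribute $2(K+1)^{-t}$ if they are on different sides, and $2(K+2)^{-t}$ otherwise. So the optimum equals a known number plus a positive constant times $c^*$. Taking $\epsilon$ to be a small constant times $1/\ell$ determines $c^*$ within $\gamma N$.

*Case $t\le3$.* We use a random embedding of $\ell_2$ into $\ell_1$, a standard tool in hardness proofs for matrix norms [7]. Let $M=KN$ for a large constant $K$. Let $B$ be the $M\times N$ matrix whose $j$-th row is
$$\sum_{uv\in E}\xi_{j,uv}(\mathbf e_u-\mathbf e_v),$$
where the $\xi_{j,uv}$ are independent random signs. The entries of $B$ have absolute value at most $3$.

If $x\in\{\pm1\}^N$ cuts $c(x)$ edges, each coordinate of $Bx$ is twice a sum of $c(x)$ independent signs. Its expected absolute value is $\sqrt{8c(x)/\pi}+O(1)$.

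Changing one of the at most $3MN/2$ signs changes $\|Bx\|_1$ by at most $4$. By the bounded differences inequality, $\|Bx\|_1$ deviates from its mean by more than $4N\sqrt M$ with probability at most $2e^{-4N/3}$. A union bound over $x$ shows that, with probability $1-o(1)$, the number
$$Y=\max_{x\in\{\pm1\}^N,\ y\in\{\pm1\}^M}y^TBx=\max_x\|Bx\|_1$$
satisfies
$$\Big|\,Y/M-\sqrt{8c^*/\pi}\,\Big|\le4\sqrt{N/K}+O(1).$$
We have $c^*\le3N/2$. So for large $K$, an estimate of $Y$ within a small constant times $N^{3/2}$ determines $c^*$ within $\gamma N$.

Write $y^TBx=\sum_{\{u,v\}}J_{uv}z_uz_v$, where $z=(x,y)$ has $n'=N+M$ coordinates. Create points $v^0,v^1$ for each coordinate $v$. Put $w_0=(1+2^{-t})/2$ and $\alpha=(1-2^{-t})/6$. Give twins the weight $w_0$, and for $u\ne v$ give the pair $\{u^a,v^b\}$ the weight
$$w_0-\alpha(-1)^{a+b}J_{uv}.$$
All weights $w$ lie in $[2^{-t},1]$. The distances $w^{-1/t}$ therefore lie in $[1,2]$ and form a metric.

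For a cut $(S,\bar S)$, let $z_v=\mathbf 1[v^0\in S]-\mathbf 1[v^1\in S]\in\{-1,0,1\}$. The weight of the cut is
$$w_0|S||\bar S|+2\alpha\sum_{\{u,v\}}J_{uv}z_uz_v .$$
The second term is multilinear in $z$, so it is maximized at some $z\in\{\pm1\}^{n'}$. Such a $z$ gives a balanced cut, which also maximizes the first term. Hence the optimum is $w_0n'^2+2\alpha Y$. Since $W=O(N^2)$, it suffices to take $\epsilon$ to be a small constant times $N^{-1/2}$. ◀

Finally, the three properties in the introduction mark the exact boundary of approximability among positive non-increasing functions.

▶ **Theorem 11.** *Let $F:(0,\infty)\to(0,\infty)$ be non-increasing. If $\sup_rF(r)/F(2r)<\infty$, then $F$-Max-Cut has a deterministic PTAS. Otherwise it has no PTAS unless P = NP.*

**Proof.** In the first case $F$ has a decay exponent, and the rounded weights are dominated by the rescaled function $F$. Their sum is at least $W/2$, so the maximum cut has weight at least $W/4$. Theorem 8 gives a PTAS.

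In the second case, let $G$ be any graph with $n$ vertices and at least one edge. There is an $r$ with $F(2r)<n^{-3}F(r)$. Place adjacent vertices at distance $r$ and all other pairs at distance $2r$. This is a metric, and its scaled and rounded weight matrix is the adjacency matrix of $G$. So every such graph is an instance of $F$-Max-Cut. Unweighted Max-Cut has no PTAS unless P = NP [17, 23]. ◀
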